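# The Least Possible Variance Inflation in Compressed PCA Subspace Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCA subspace method flags an observation whose residual from the leading principal components is large. Ding and Kolaczyk showed that, under a spiked covariance model, a Gaussian random projection with compression ratio $c$ multiplies the variance of the residual statistic by $c+1$. Such a projection can be applied without knowing the principal subspace. We ask how much loss this ignorance makes unavoidable. We allow every compression rule, linear or not, that does not use the eigenvectors and releases $R$ nats per coordinate. For a general covariance spectrum, with a number of components that may be proportional to the dimension, we find the largest attainable asymptotic power. It is the power of the uncompressed test with its variance multiplied by an explicit factor $\kappa$. When a vanishing fraction of the components are spikes, and they carry a fraction $\rho$ of the total variance, $\kappa=1+2\rho/(e^{2R}-1)$. The optimum is attained by a spherical code with binning, followed by a weighted residual statistic.

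## I. Introduction

The method of Jackson and Mudholkar [1] monitors a system through the squared distance $Q$ from an observation to a principal subspace. It is a standard tool for network traffic [2], where the data are large and sensitive. For both reasons, Ding and Kolaczyk [3] proposed that the holder of the data release only a random projection from dimension $l$ to dimension $p=l/c$. They found that the residual statistic keeps its mean, up to a bounded error, while its variance grows by the factor $c+1$.

Some of this loss may be due to the particular choice of compression. A holder who knew the principal subspace could run the test and release one bit, losing nothing. The setting of [3] is interesting because the holder compresses without that knowledge, and the model of normal behavior stays with the analyst. What is the smallest factor that any such compression can put in place of $c+1$?

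We answer this question for a given information budget, which can be read as a limit on communication or on disclosure. The main contribution is an upper bound on the power of every compressor and every test. It is attained at every positive rate, for general spectra, and also when the principal subspace has dimension proportional to $l$.

Several lines of work are close to ours.

- Exact limits for linear sketches of Gaussian data are given in [4]. Detection after a compression tuned to a known covariance is studied in [5]. In [6] a matrix is known to only one side of a quantizer, but the goal is reconstruction.
- Estimating the distance from one party's vector to another party's subspace is the vector-in-subspace problem [7]–[9]. The results there concern worst-case inputs and do not identify constants.
- Inference with side information at the decoder goes back to [10]; see [11]. Binning is known to give optimal error exponents for certain tests [12]. The nearest analogue of our problem is local estimation of a single correlation $r$. There, Hadar, Liu, Polyanskiy and Shayevitz [13] obtain upper and lower bounds that differ by the factor $(1+|r|)^2$.

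In our problem the side information is an entire eigenbasis, and it is dependent on the observation under both hypotheses. We know of no earlier sharp bound in this setting.

Our code uses known ingredients: spherical codes in the geometry described by Kipnis and Reeves [14], and binning as in [13], [15]. The converse borrows two devices. One is a weak Gaussian observation that removes large posterior correlations [16], [17]. The other is the normality of random projections of a weakly correlated vector [18], [19]. Its general plan, bounding a response by the entropy spent along a path, is akin to that of thermodynamic uncertainty relations [20].

Section II sets up the problem and Section III states the results. Section IV evaluates the formulas, and Section V discusses their scope. All proofs are in the appendix.

## II. Background

Let $X\sim N(\mu,\Sigma)$ in $\mathbb R^l$. Write $\Sigma=V\Lambda V^T$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_l$ and eigenvectors $v_1,\dots,v_l$. The PCA subspace method uses
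$$Q=\sum_{i>k}(v_i^TX)^2$$
to test
$$H_0:\ \mu=0\qquad\text{against}\qquad H_1:\ \mu\in\operatorname{span}(v_{k+1},\dots,v_l),\quad \|\mu\|\ge\gamma. \tag{1}$$
We have $E(Q)=\sum_{i>k}\sigma_i+\|\mu\|^2$, and the null variance of $Q$ is $2\sum_{i>k}\sigma_i^2$.

A *compressor with budget $b$* produces a message $M$ from $X$. We require that $M$ have a conditional density $f(\cdot\mid X)\le1$ with respect to some measure of total mass at most $e^b$. This covers every randomized code with at most $e^b$ messages. Randomness shared with the analyst is free, since it can be included in $M$ without changing the total mass. More generally, the condition says that the maximal leakage [21] is at most $b$ nats.

The compressor may depend on $\Lambda$, $k$, $\gamma$ and the level $\alpha\in(0,1)$, but not on $V$. The analyst knows $V$ and rejects with probability $\psi(M,V)$. Define
$$\mathrm{Power}_b(\gamma)=\sup\ \inf_{V,\ \mu\in H_1}E\,\psi(M,V).$$
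The supremum is over all compressors with budget $b$ and all tests whose size is at most $\alpha$ for every $V$.

We keep $\alpha$ fixed and let $l\to\infty$, assuming that
$$\sigma_l\ge1,\quad \sigma_{k+1}=O(1),\quad \sigma_1=o(l),\quad \operatorname{tr}\Sigma=O(l),\quad \limsup\frac kl<1,\quad \frac bl\to R\in(0,\infty). \tag{2}$$
These conditions include the model of [3], which has finitely many fixed spikes. They also allow the leading components to carry most of the variance. No eigenvalue gap is needed. The critical size of an anomaly is $\gamma^2\asymp\sqrt l$.

## III. Main Results

We first describe a compressed statistic $Q^\dagger$, then show that its power cannot be improved, and finally specialize to spiked covariances.

### A. Limiting Mean and Variance of $Q^\dagger$

Let $D>0$ solve
$$\frac12\sum_{i=1}^l\log\Big(1+\frac{\sigma_i}{D}\Big)=b. \tag{3}$$
For weights $w_1,\dots,w_l$, put $\bar w=l^{-1}\sum_iw_i$ and $\tilde w=\sum_i\sigma_iw_i/\operatorname{tr}\Sigma$. Define
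$$W=\min_{w_{k+1}=\dots=w_l=1}\ \sum_{i=1}^l\Big[\sigma_i^2w_i^2+2D\sigma_i(w_i-\tilde w)^2+D^2(w_i-\bar w)^2\Big],\qquad \kappa=\frac{W}{\sum_{i>k}\sigma_i^2}. \tag{4}$$
From now on $w$ denotes the minimizer. It satisfies
$$w_i=\frac{2D\sigma_i\tilde w+D^2\bar w}{(\sigma_i+D)^2},\qquad i\le k, \tag{5}$$
so it is found by solving two linear equations for $\tilde w$ and $\bar w$.

Our compressor lets the analyst recover a vector $Y$. Up to small errors, $Y-X$ is orthogonal to $X$, has squared length $lD$, and has a uniformly random direction. The statistic is
$$Q^\dagger=\sum_{i=1}^lw_i\big[(v_i^TY)^2-D\big]-\sum_{i\le k}w_i\sigma_i. \tag{6}$$
This is the PCA residual of $Y$ with a correction from its principal scores. In the exact construction, $D$ is increased by $o(1)$ to leave room for decoding.

**Theorem 1.** *Assume (2). There are compressors with shared randomness and at most $e^b$ messages, and statistics $Q^\dagger$ available to the analyst, such that*
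$$\frac{Q^\dagger-E(Q)}{\sqrt{2W}}\Rightarrow N(0,1)$$
*for every sequence of eigenbases $V$ and of means $\mu$ in the residual subspace with $\|\mu\|^2=O(\sqrt l)$.*

Thus $\kappa$ is the variance inflation of $Q^\dagger$. The three terms in (4) come from the data, from the product of data and compression error, and from the compression error alone.

### B. Optimal Power for Detecting Anomalies

**Theorem 2.** *Assume (2) and $\gamma^2=O(\sqrt l)$. Let $Z$ be standard normal, with $(1-\alpha)$-quantile $z_{1-\alpha}$. Then*
$$\mathrm{Power}_b(\gamma)=P\left(Z\ge z_{1-\alpha}-\frac{\gamma^2}{\sqrt{2\kappa\sum_{i>k}\sigma_i^2}}\right)+o(1). \tag{7}$$
*This power is attained by rejecting for large values of $Q^\dagger$.*

The compressor of Theorem 1 does not depend on $k$, $\gamma$ or $\alpha$. One message is therefore optimal for all these choices at once.

The idea of the upper bound is as follows. Give the analyst an accurate copy of each coordinate $v_i^TX$, and then withdraw these copies in random order. Because the compressor does not know $V$, its message has about the same precision $\eta$ in every remaining direction. Withdrawing direction $i$ uses up about $\frac12\log(1+\sigma_i\eta)$ of the budget. By convexity, the average of $1/\eta$ is then at least $D$. The same precisions control how fast the power of any test can grow.

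### C. Spiked Covariance

Suppose that $\sigma_{m+1}=\dots=\sigma_l=1$. Let $\rho=\sum_{i\le m}\sigma_i/\operatorname{tr}\Sigma$ be the fraction of variance carried by the spikes.

**Theorem 3.** *Assume (2).*

*(i) If $m\le k=o(l)$, then*
$$\kappa=1+\frac{2\rho}{e^{2R}-1}+o(1). \tag{8}$$

*(ii) If $k=m\ge1$ and $\sigma_1=\dots=\sigma_m=\sigma$, then*
$$\kappa=1+\left[\frac{l-m}{m\sigma^2}+\frac1{2D\rho+D^2m/l}\right]^{-1}. \tag{9}$$

For the fixed spikes of [3] we have $\rho\to0$, and none of the inflation is necessary. Indeed, $\|X\|^2$ alone is then as good as $Q$. When the spikes carry a fixed share of the variance, some loss is unavoidable at every finite rate.

In case (i), Gaussian projection still inflates the null variance by $c+1+o_P(1)$, by eigenvalue interlacing. Formula (8) reaches this value at
$$b=\frac l2\log\Big(1+\frac{2\rho}{c}\Big)\le\rho\,p.$$
So the $p$ real numbers of the projection can be matched with fewer than $p$ nats, or $1.45\,p$ bits.

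The number of spikes matters most at low rates. For fixed $\rho>0$ in (8), the efficiency $1/\kappa$ grows linearly in $R$ near zero. In (9), with $m/l$ and $\sigma$ fixed, the gain over releasing only $\|X\|$ is of order $R^2$.

## IV. Numerical Illustration

Table I evaluates (8) and (9) with $\rho=0.9$. The entries are values of the limiting formulas, not simulation results. For comparison we list $(1+D)^2$. This is the inflation of the ordinary residual when the compression error is independent $N(0,DI)$ noise, which conveys the same mutual information (3).

**Table I.** Variance inflation when the spikes carry 90% of the variance.

| Bits per coordinate | $\kappa$, $m=o(l)$ | $(1+D)^2$, $m=o(l)$ | $\kappa$, $m=l/10$ | $(1+D)^2$, $m=l/10$ |
|---|---|---|---|---|
| 1/8 | 10.5 | 39.5 | 103 | 757 |
| 1/4 | 5.35 | 11.7 | 21.3 | 81.3 |
| 1/2 | 2.80 | 4.00 | 5.51 | 10.5 |
| 1 | 1.60 | 1.78 | 2.09 | 2.52 |
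| 2 | 1.12 | 1.14 | 1.19 | 1.22 |

The error of a spherical code is within bounded Wasserstein distance of Gaussian noise [14]. A bounded displacement, however, can move $Q$ by order $\sqrt l$, which is the scale of its standard deviation. This is why the fixed length of the error and its orthogonality to $X$ affect the power.

## V. Discussion

The factor $\kappa$ is the exact cost, in detection power, of compressing without the eigenvectors. Since the budget may be measured by maximal leakage, (7) also gives an exact tradeoff between power and one notion of confidentiality.

The results have three main limits. First, the analyst knows $\Sigma$, and we have not treated learning it from compressed data. Second, the condition $\sigma_1=o(l)$ excludes a single factor that carries a fixed share of the variance. In that case $\|X\|^2/l$ stays random, and we expect a mixture of power curves. Third, our code needs an exponential search. It serves as a benchmark for practical schemes, and we have not shown that $\kappa$ can be reached in polynomial time.

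## VI. Appendix

Write $x=V^TX$. By (2), (3) and concavity of the logarithm, $D$ is bounded away from $0$ and $\infty$. Also $\sum_i\sigma_i^2=o(l^2)$. With Chebyshev's inequality, this justifies the laws of large numbers used below.

The objective in (4) is strictly convex, and truncating the weights to $[0,1]$ increases none of its three sums. Hence $0\le w_i\le1$. Half its gradient at $w$ is
$$\omega_i=\omega_{0i}+\omega_{1i}+\omega_{2i},\qquad \omega_{0i}=\sigma_i^2w_i,\quad \omega_{1i}=2D\sigma_i(w_i-\tilde w),\quad \omega_{2i}=D^2(w_i-\bar w).$$
For $i\le k$ we have $\omega_i=0$, which is (5). It follows that $\sigma_iw_i=O(1)$ for all $i$. For $i>k$ we have $1\le\omega_i=O(1)$. By Euler's identity and the definitions of $\tilde w$ and $\bar w$,
$$\sum_i\omega_i=\sum_i\omega_iw_i=W\asymp l,\qquad \sum_i\omega_{1i}=\sum_i\omega_{2i}=0. \tag{10}$$

### A. Proof of Theorem 1

**1) The code.** Let $D'$ solve (3) with $b-2l^{2/3}$ in place of $b$, so that $D'=D+o(1)$. The shared randomness consists of independent uniform unit vectors $u_1,u_2,\dots$. Each has an independent tag, uniform among $\lfloor e^{b-l^{2/3}}\rfloor$ values.

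Put $s=\lceil\|X\|^2\rceil$ and $Y_j=(s+lD')^{1/2}u_j$. Let $J$ be the first index with $Y_J^TX\ge\sqrt s\,\|X\|$. If
$$l/2\le s\le2\operatorname{tr}\Sigma\qquad\text{and}\qquad J\le J_s:=l\,\big(1+s/(lD')\big)^{l/2},$$
the compressor sends $s$ and the tag of $J$. Otherwise it sends a failure symbol. For large $l$ there are at most $e^b$ messages.

The analyst lists the indices $j\le J_s$ that have the received tag and for which $Y_j$ lies in
$$\mathcal E=\Big\{y:\ \sum_i\frac{(v_i^Ty)^2}{\sigma_i+D'}\le l+l^{2/3}\Big\}.$$
If there is exactly one, its vector is used as $Y$ in (6), with $D'$ in place of $D$ inside the brackets. In all other cases $Q^\dagger=+\infty$.

The set $\mathcal E$ is convex and contains the origin. Hence $P(Y_j\in\mathcal E\mid X)$ is at most the volume of $\mathcal E$ divided by that of the ball of radius $(s+lD')^{1/2}$. Therefore
$$J_s\,P(Y_j\in\mathcal E\mid X)\le l\,(1+l^{-1/3})^{l/2}\prod_i(1+\sigma_i/D')^{1/2}\le l\,e^{b-3l^{2/3}/2}.$$
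Dividing by the number of tags shows that a wrong index is listed with probability $o(1)$, whatever $\mu$ is.

**2) The statistic.** Suppose that $\|\mu\|^2=O(l)$ and that $s$ is in the allowed range. The cosine between $u_j$ and $X$ has density of order $\sqrt l\,(1-t^2)^{(l-3)/2}$. Its threshold $(s/(s+lD'))^{1/2}$ is bounded away from $0$ and $1$. So $J\le J_s$ with probability tending to one, and the selected cosine exceeds the threshold by $O_P(1/l)$.

The direction of $Y_J$ orthogonal to $X$ is uniform. Thus
$$V^TY_J=\big(1+O_P(1/l)\big)x+\big(1+O_P(1/l)\big)\sqrt{lD'}\,\frac{G^\perp}{\|G^\perp\|},$$
where $G$ is a standard normal vector independent of $x$, and $G^\perp$ is its component orthogonal to $x$. For any weights $a_i$ with $\sigma_ia_i=O(1)$, expansion gives
$$\sum_ia_i\big[(v_i^TY_J)^2-D'\big]=\sum_ia_ix_i^2+2\sqrt{D'}\sum_i(a_i-\hat a)x_iG_i+D'\sum_i(a_i-\bar a)(G_i^2-1)+O_P(1), \tag{11}$$
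where $\hat a=\sum_ia_ix_i^2/\|x\|^2$.

Now let $\|\mu\|^2=O(\sqrt l)$. Then $s$ is in range with probability tending to one. Taking $a_i=1/(\sigma_i+D')$ in (11) shows that the sum defining $\mathcal E$ equals $l+O_P(\sqrt l)$ at $Y_J$. So decoding succeeds with probability tending to one.

Next take $a=w$. The first sum on the right of (11) is asymptotically normal, with mean $\sum_iw_i\sigma_i+\|\mu\|^2$ and variance $2\sum_i\sigma_i^2w_i^2$. Given $x$, the other two sums together have mean zero and variance
$$4D\sum_i\sigma_i(w_i-\tilde w)^2+2D^2\sum_i(w_i-\bar w)^2+o_P(l).$$
On the scale $\sqrt l$ they satisfy Lyapunov's condition, because $\sum_ix_i^4=o_P(l^2)$. The total variance is $2W+o_P(l)$, which proves the theorem. ∎

### B. Proof of Theorem 2

Reject when $Q^\dagger>\sum_{i>k}\sigma_i+z_{1-\alpha}\sqrt{2W}$. Theorem 1 gives the size, and the power when $\|\mu\|^2=O(\sqrt l)$. If $\sqrt l\ll\|\mu\|^2=O(l)$, then with probability tending to one either $Q^\dagger=+\infty$ or (11) forces rejection. If $\|\mu\|^2\gg l$, the failure symbol is sent with probability tending to one. Passing to subsequences shows that the test attains (7). An excess of $o(1)$ in size is removed by randomization.

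It remains to prove the upper bound. Fix any sequence of compressors and level-$\alpha$ tests. We use two published facts.

- **(F1)** If $h$ is $a$-Lipschitz on $SO(n)$ in the Frobenius norm, its variance under Haar measure is $O(a^2/n)$ [22, Ch. 5].
- **(F2)** Let $X$ have finite moments, and let $G_0$ be an independent standard normal vector. Put $K_\tau=\operatorname{Cov}(X\mid\sqrt\tau X+G_0)$. Then $\frac{d}{d\tau}E\operatorname{tr}K_\tau=-E\|K_\tau\|_F^2$ [17], [23].

**1) Reduction to a differential inequality.** Draw $V$ from Haar measure on $SO(l)$. Draw the coordinates $v_i^T\mu$ independently from $N(0,\nu\omega_i)$, so that $\mu$ lies in the residual subspace. Then $x$ is independent of $V$, with independent coordinates of variance $s_i=\sigma_i+\nu\omega_i$.

Let $\beta(\nu)=E\psi$, so that $\beta(0)\le\alpha$. At $\nu_1=(1+l^{-1/4})\gamma^2/W$, (10) gives $P(\|\mu\|\ge\gamma)\to1$. The worst-case power is therefore at most $\beta(\nu_1)+o(1)$. Moreover,
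$$2\beta'(\nu)=E\Big[\psi\sum_i\omega_i\chi_i\Big],\qquad \chi_i=\frac{x_i^2-s_i}{s_i^2}.$$
Let $\mathcal I(\beta)$ be the standard normal density at $z_{1-\beta}$. We will show, for every sequence $\nu\in[0,\nu_1]$, that
$$2\beta'(\nu)\le\sqrt{2W}\,\mathcal I(\beta(\nu))+o(\sqrt l). \tag{12}$$
In the variable $t=\nu\sqrt{W/2}$, this says that $d\beta/dt\le\mathcal I(\beta)+o(1)$, uniformly on a bounded interval. Comparison with the solution $t\mapsto P(Z\ge z_{1-\alpha}-t)$ then yields (7).

**2) Withdrawing side information.** Fix $\epsilon\in(0,1/2)$ and a large integer $L$. Implied constants may depend on both. Write $x=g+z$, where all the variables
$$g_i\sim N(0,\theta_i),\qquad z_i\sim N(0,\epsilon),\qquad \theta_i=s_i-\epsilon,$$
are independent. Note that $Vz$ is independent of $(V,g)$.

Assign each index independently and uniformly to one of the blocks $B_1,\dots,B_L$. Enumerate the indices block by block, and put $j_r=|B_1|+\dots+|B_r|$, with $j_0=0$. The σ-fields $\mathcal S_j$, $\mathcal G_j$ and $\mathcal F_j$ below all contain the assignment. With probability tending to one, every block has at least $l/(2L)$ elements. Estimates involving $j$ are made on this event and are uniform in $j\le j_{L-1}$.

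Let $\mathcal S_j$ be generated by $V$ and $g_{j+1},\dots,g_l$. Call these indices *shown* and the others *hidden*. Given $\mathcal S_j$, we have $X\sim N(y_j,C_j)$, where
$$y_j=\sum_{i>j}g_iv_i,\qquad C_j=\epsilon I+\sum_{i\le j}\theta_iv_iv_i^T.$$
Append to $M$ the indicator of $\|X\|^2\le2\sum_is_i$. This costs $\log2$ nats, and the indicator equals one with probability tending to one. For $0\le r\le L-1$, let $\Psi_r$ be minus the logarithm of the conditional density of $M$ given $\mathcal S_{j_r}$, evaluated at $M$. Since $f\le1$ and $Ee^{\Psi_r}\le2e^b$,
$$0\le\Psi_r\le b+O_P(1). \tag{13}$$

The first lemma shows that the compressor can predict these quantities.

**Lemma 1.** *Compute $\Psi_r'$ from the same $M$, using a fresh draw of $V,g,z$ and the assignment from their conditional law given $X$. Then $\Psi_r'-\Psi_r=o_P(l)$.*

*Proof.* First change only the assignment. Hiding a shown index $i$ increases $\Psi_r$ by
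$$\log\frac{p(g_i\mid M,\mathcal S)}{p(g_i)},$$
where $\mathcal S$ is the remaining side information and $p$ denotes a density. The numerator is a mixture of normal densities of variance $\epsilon\theta_i/s_i$. So the increment is at most $\frac12\log(s_i/\epsilon)+g_i^2/(2\theta_i)$. As a log-likelihood ratio, it is below $-t$ with probability at most $e^{-t}$. Its second moment is thus $O(s_i)$. By the Efron–Stein inequality, redrawing the assignment changes $\Psi_r$ by $O_P(\sqrt l)$.

We may now give both draws the same assignment. Dropping the subscript $j_r$,
$$\Psi_r=\tfrac12\log\det(2\pi C)-\log\int f(M\mid u)\,e^{-(u-y)^TC^{-1}(u-y)/2}\,du.$$
The determinant is common to both draws. With probability tending to one, $y$ and the support of $f(M\mid\cdot)$ lie in a ball of radius $O(\sqrt l)$. Replacing $(y,C)$ by another such pair $(y',C')$ then changes $\Psi_r$ by
$$O\big(\sqrt l\,\|y-y'\|+l\,\|C^{-1}-C'^{-1}\|\big). \tag{14}$$
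Given $X,M,g,z$ and the assignment, $V$ is uniform on $\{V:Vx=X\}$, a coset of $SO(l-1)$. By (14) and (F1), $\Psi_r$ is within $O_P(\sqrt l)$ of its average over that coset. The same holds for the second draw.

To compare the two averages, fix $\delta>0$. Split the hidden indices into a bounded number of cells, on each of which $1/s_i$ varies by at most $\delta$. Let the shown indices form one more cell. On each hidden cell, the squared lengths of $x$ and $x'$ agree up to $o_P(l)$. On the shown cell, the same is true of the Gram matrices of $(x,g)$ and $(x',g')$.

Hence a rotation that preserves the cells takes $x'$ to $x$, and the shown part of $g'$ to that of $g$, up to errors $o_P(\sqrt l)$. Since $\|x'\|=\|x\|$, we can compose it with a rotation within $o_P(1)$ of the identity to obtain a rotation $U$ with $Ux'=x$.

The map $V\mapsto VU$ carries the first coset onto the second. Under this map, $\|y-y'\|=o_P(\sqrt l)$ and $\|C^{-1}-C'^{-1}\|\le\delta+o_P(1)$. By (14), the averages differ by $O(\delta l)+o_P(l)$. Since $\delta$ is arbitrary, the lemma follows. ∎

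**3) An enlarged message.** Put $T_r=\min(\lceil\Psi_r'\rceil,l^2)$. Let $\tau$ be uniform on $[0,l^{-1/2}]$ and let $G_0$ be standard normal, both independent of everything else. Define
$$\tilde M=\big(M,\ T_0,\dots,T_{L-1},\ \tau,\ \sqrt\tau X+G_0\big).$$
Given $X$, this is still independent of $V,g,z$ and the assignment.

As reference measures for the added parts, use counting measure, the law of $\tau$, and standard Gaussian measure. Let $\tilde\Psi_j$ be minus the log-density of $\tilde M$ given $\mathcal S_j$. Then $\tilde\Psi_{j_r}-\Psi_r=-\log\pi$, where $\pi$ is the density of the added parts given $(M,\mathcal S_{j_r})$.

We have $E(1/\pi)\le(l^2+1)^L$. We also have $E(\pi/\pi_X)\le1$, where $\pi_X$ is their density given $(M,X)$, and
$$\log\pi_X\le\tau\|X\|^2/2+\sqrt\tau\,G_0^TX=O_P(\sqrt l).$$
Thus $\log\pi=o_P(l)$. With Lemma 1 and (13), this gives
$$\tilde\Psi_{j_r}=T_r+o_P(l),\qquad 0\le T_r\le b+o_P(l). \tag{15}$$

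Let $\mathcal G_j$ be generated by $\mathcal S_j$ and $\tilde M$. We call the law given $\mathcal G_j$ the posterior. With $n=l-j$, define
$$\xi_j=\frac1\epsilon\sum_{i>j}z_iv_i,\qquad \zeta_j=E(\xi_j\mid\mathcal G_j),\qquad \Gamma_j=\operatorname{Cov}(\xi_j\mid\mathcal G_j),\qquad \eta_j=\frac{\|\zeta_j\|^2}{n}.$$
If $\Pi_j$ projects onto the span of $v_{j+1},\dots,v_l$, then $\xi_j=\Pi_j(X-y_j)/\epsilon$. Given $\mathcal S_j$, it has law $N(0,\Pi_j/\epsilon)$. In particular, $\eta_j$ has bounded moments of all orders.

Apply (F2) conditionally on $M$, the $T_r$ and $\mathcal S_j$, and integrate over $\tau$. This gives $E\|\operatorname{Cov}(X\mid\mathcal G_j)\|_F^2\le\sqrt l\,E\|X\|^2$. Writing $\bar y=y_j/\|y_j\|$, we conclude that
$$\|\Gamma_j\|_F=O_P(l^{3/4}),\qquad \eta_j+\frac{\operatorname{tr}\Gamma_j}{n}=\frac1\epsilon+O_P(l^{-1/2}),\qquad (\bar y^T\zeta_j)^2+\bar y^T\Gamma_j\bar y=O_P(1). \tag{16}$$

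We also need the increasing σ-fields
$$\mathcal F_j=\sigma(\tilde M,\ X,\ g,\ Vg,\ v_1,\dots,v_j).$$
The posterior of $\xi_j$ depends only on $(\tilde M,y_j,C_j)$, so it is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the law of the frame $(v_i)_{i>j}$ is invariant under rotations that fix $v_1,\dots,v_j$ and $y_j$. This holds because the message depends on $V$ only through $X$.

It follows that the coordinate vector $(v_i^T\zeta_j)_{i>j}$ has a uniform direction orthogonal to $(g_i)_{i>j}$. Its component along $(g_i)_{i>j}$ has length $|\bar y^T\zeta_j|=O_P(1)$. On an enlarged probability space we can therefore write
$$(v_i^T\zeta_j)_{i>j}=\big(\sqrt{\eta_j}+O_P(l^{-1/2})\big)(G_i)_{i>j}+O_P(l^{-1/2})\,(g_i)_{i>j}. \tag{17}$$
Here the $O_P$ terms are scalars, and $G$ is a standard normal vector independent of $\mathcal F_j$.

**4) Precision uses up the budget.**

**Lemma 2.** *For $1\le r\le L-1$,*
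$$\frac1{2L}\sum_{i=1}^l\log(1+\theta_i\eta_{j_r})\le T_r-T_{r-1}+o_P(l).$$

*Proof.* Put $\delta_j=\tilde\Psi_{j+1}-\tilde\Psi_j$. By (15), it suffices to bound from below the sum of $\delta_j$ over $j_{r-1}\le j<j_r$.

Let $i=j+1$ and $\eta=\eta_j$. Take an independent copy $g_i'$ of $g_i$, and put $t=g_i'-g_i$. Replacing $g_i$ by $g_i'$ shifts $y_j$ by $tv_i$. Hence $e^{-\delta_j}$ is the average over $g_i'$ of
$$\mathcal L=E\Big[\exp\Big(t\,v_i^T\xi_j-\frac{t^2}{2\epsilon}\Big)\ \Big|\ \mathcal G_j,g_i'\Big].$$
In particular, $Ee^{-\delta_j}=E\mathcal L=1$.

Fix $K$, and suppose first that $\theta_i\le K$. Draw $\xi^1,\xi^2$ independently from the posterior. Each has squared length $n/\epsilon+o_P(l)$. By (16), the inner products $\zeta_j^T(\xi^a-\zeta_j)$ and $(\xi^1-\zeta_j)^T(\xi^2-\zeta_j)$ are $o_P(l)$. So the two centered vectors are nearly orthogonal, each with squared length $\operatorname{tr}\Gamma_j+o_P(l)$. Their components along $\bar y$ are $O_P(1)$.

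Given $\mathcal F_j$ and these draws, $v_i$ has a uniform direction in the range of $\Pi_j$ orthogonal to $\bar y$. Its component along $\bar y$ is $O_P(l^{-1/2})$. Thus the two variables $v_i^T(\xi^a-\zeta_j)$ are asymptotically independent $N(0,\operatorname{tr}\Gamma_j/n)$. Expanding a square, we find that the posterior characteristic function of $v_i^T(\xi_j-\zeta_j)$ differs from this normal one by $o(1)$ in $L^2$.

Truncating the exponential in $\mathcal L$ and using (16) and (17) now gives
$$\mathcal L\ge\mathcal L_0-o_P(1),\qquad \mathcal L_0=\exp\big(t\sqrt\eta\,G_i-t^2\eta/2\big).$$
Given $(t,\eta)$, the variable $\mathcal L_0$ is lognormal with mean one. Since $t^2\eta$ is tight, $\mathcal L_0$ is uniformly integrable. Therefore $E|\mathcal L-\mathcal L_0|=2E(\mathcal L_0-\mathcal L)^+\to0$. Integrating over $g_i'$ yields
$$\delta_j=\frac12\log(1+\theta_i\eta)+\frac{2g_i\sqrt\eta\,G_i+\eta g_i^2-\theta_i\eta G_i^2}{2(1+\theta_i\eta)}+o_P(1).$$

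The explicit part is bounded in $L^2$. Its mean given $\mathcal F_j$ is $h_i(\eta_j)$, where
$$h_i(\eta)=\frac12\log(1+\theta_i\eta)+\frac{\eta(g_i^2-\theta_i)}{2(1+\theta_i\eta)},\qquad 0\le h_i'(\eta)\le\frac{\theta_i+g_i^2}{2}.$$
The negative part of $\delta_j$ has an exponential tail. Consequently $E[\min(\delta_j,\log l)\mid\mathcal F_j]\ge h_i(\eta_j)$, up to an error that tends to zero in $L^1$. Since $\delta_j$ is $\mathcal F_{j+1}$-measurable, orthogonality of martingale differences gives
$$\sum\delta_j\ge\sum h_{j+1}(\eta_j)-o_P(l). \tag{18}$$
Both sums run over $j_{r-1}\le j<j_r$ with $\theta_{j+1}\le K$.

Next we replace $\eta_j$ by $\eta_{j'}$, where $j'=j_r$. We have $\Pi_{j'}\zeta_j=E(\xi_{j'}\mid\mathcal G_j)$ and $\mathcal G_{j'}\subset\mathcal G_j$. So, given $\mathcal G_{j'}$, the variable $\zeta_{j'}^T(\Pi_{j'}\zeta_j-\zeta_{j'})$ has second moment at most $\zeta_{j'}^T\Gamma_{j'}\zeta_{j'}=o_P(l^2)$. Hence
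$$\|\Pi_{j'}\zeta_j\|^2\ge\|\zeta_{j'}\|^2-o_P(l).$$
By (17), the left side is $(l-j')\eta_j+o_P(l)$. Thus $(\eta_{j'}-\eta_j)^+\to0$ in probability, and in $L^2$ by the moment bounds. The bounds on $h_i'$ allow the replacement in (18).

The law of large numbers, applied uniformly for $\eta$ in compact sets, now bounds the sum in (18) from below by
$$\frac1{2L}\sum_{\theta_i\le K}\log(1+\theta_i\eta_{j_r})-o_P(l).$$

Finally, only $O(l/K)$ indices have $\theta_i>K$, and for each of them the negative part of $\delta_j$ has mean at most one. Also
$$\sum_{\theta_i>K}\log(1+\theta_i\eta)\le\sqrt{\eta/K}\,\sum_i\theta_i.$$
Letting $K\to\infty$ proves the lemma. ∎

Set $d_1=0$. For $2\le r\le L$, define $d_r>0$ by
$$\frac1{2L}\sum_i\log(1+\theta_i/d_r)=(T_{r-1}-T_{r-2})^++\frac l{L^2}.$$
By Lemma 2, $d_r\eta_{j_{r-1}}\le1$ for all $r$, with probability tending to one. The lemma also shows that each increment of $T$ is at least $-o_P(l)$.

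Put $d=L^{-1}\sum_rd_r$. Summing over $r$, and using (15) and Jensen's inequality, we obtain
$$\frac{L-1}{2L}\sum_i\log\Big(1+\frac{(L-1)\theta_i}{Ld}\Big)\le b+\frac lL+o_P(l).$$
Compare this with (3), using $\theta_i\ge(1-\epsilon)\sigma_i$. With probability tending to one, $d\ge D_-:=(1-\Delta)D$. Here $\Delta$ does not depend on $l$, and it tends to zero as $\epsilon\to0$ and $L\to\infty$.

The weights $q_r=d_r/d$ are functions of $\tilde M$. They always lie in $[0,L]$ and average to one. With probability tending to one,
$$q_r\,\eta_{j_{r-1}}\le1/D_-\qquad\text{for all }r. \tag{19}$$

**5) Representing the score.** Given $x_i$, each of the three variables
$$\frac{g_i^2-\theta_i}{\theta_i^2},\qquad \frac{g_iz_i}{\theta_i\epsilon},\qquad \frac{z_i^2-\epsilon}{\epsilon^2}$$
has conditional mean $\chi_i$. Define $S=S_0+\sum_{r=1}^Lq_rS_r$, where
$$S_0=\sum_i\omega_{0i}\frac{g_i^2-\theta_i}{\theta_i^2},\qquad S_r=E\Big[\sum_{i\in B_r}\Big(\omega_{1i}\frac{g_iz_i}{\theta_i\epsilon}+\omega_{2i}\frac{z_i^2-\epsilon}{\epsilon^2}\Big)\ \Big|\ \mathcal G_{j_{r-1}}\Big].$$

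Both $\psi$ and $q_r$ are $\mathcal G_{j_{r-1}}$-measurable, so the inner conditional expectations can be removed in $E(\psi S)$. Then condition on $(x,V,\tilde M)$. The assignment is independent of these, and the $q_r$ average to one. This gives the exact identity
$$E(\psi S)=E\Big[\psi\sum_i\omega_i\chi_i\Big]=2\beta'(\nu). \tag{20}$$
The coefficients $\omega_{0i}/\theta_i$, $\omega_{1i}/\theta_i$ and $\omega_{2i}$ are bounded. Jensen's inequality therefore gives $ES^2=O(l)$.

It remains to find the limiting law of $S$. Fix $r\ge1$, take $j=j_{r-1}$, and drop this subscript. Then
$$S_r=\sum_{i\in B_r}\frac{\omega_{1i}g_i}{\theta_i}\,v_i^T\zeta+\sum_{i\in B_r}\omega_{2i}\Big[(v_i^T\zeta)^2+v_i^T\Gamma v_i-\frac1\epsilon\Big].$$
By (10) and the random assignment,
$$\sum_{i\in B_r}\omega_{2i}=O_P(\sqrt l),\qquad \sum_{i\in B_r}\frac{\omega_{1i}g_i^2}{\theta_i}=o_P(l). \tag{21}$$

Put $A=\sum_{i\in B_r}\omega_{2i}v_iv_i^T$ and $\Pi'=\Pi_j-\bar y\bar y^T$. By (16), the nuclear norm of $\Gamma-\Pi'\Gamma\Pi'$ is at most
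$$2\|\Gamma\bar y\|\le2\big(\|\Gamma\|_F\,\bar y^T\Gamma\bar y\big)^{1/2}=o_P(\sqrt l).$$
Given $\mathcal F_j$, rotation invariance shows that $\operatorname{tr}(A\Pi'\Gamma\Pi')$ has mean $\operatorname{tr}(\Pi'A)\operatorname{tr}(\Pi'\Gamma)/(n-1)$. By (F1), its conditional variance is $O(\|\Gamma\|_F^2/l)=o_P(l)$. Hence
$$\operatorname{tr}(A\Gamma)=\operatorname{tr}A\,\frac{\operatorname{tr}\Gamma}{n}+o_P(\sqrt l).$$
Combining this with (16), (17) and (21) gives
$$S_r=\sqrt\eta\sum_{i\in B_r}\frac{\omega_{1i}g_i}{\theta_i}G_i+\eta\sum_{i\in B_r}\omega_{2i}(G_i^2-1)+o_P(\sqrt l).$$

Since $\sum_ig_i^4=o_P(l^2)$, Lyapunov's theorem applies conditionally on $\mathcal F_{j_{r-1}}$. On the scale $\sqrt l$, the variable $q_rS_r$ is asymptotically centered normal, with variance
$$\frac1L\Big[q_r^2\eta\sum_i\frac{\omega_{1i}^2}{\theta_i}+2q_r^2\eta^2\sum_i\omega_{2i}^2\Big]\ \le\ \mathcal V_r:=\frac1L\Big[\frac{q_r}{D_-}\sum_i\frac{\omega_{1i}^2}{\theta_i}+\frac2{D_-^2}\sum_i\omega_{2i}^2\Big].$$
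The inequality holds with probability tending to one, by (19).

Add to $q_rS_r$ a fresh standard normal variable times the square root of the positive part of this variance deficit. This preserves (20) and the bound $ES^2=O(l)$.

Each $S_r$ is $\mathcal F_{j_r}$-measurable. Both $S_0$ and the $\mathcal V_r$ are $\mathcal F_0$-measurable, and $\sum_r\mathcal V_r$ is not random. Take conditional characteristic functions for $r=L,\dots,1$ in turn, and then apply Lyapunov's theorem to $S_0$. The modified $S$ is asymptotically centered normal, with variance
$$\mathcal V=2\sum_i\frac{\omega_{0i}^2}{\theta_i^2}+\frac1{D_-}\sum_i\frac{\omega_{1i}^2}{\theta_i}+\frac2{D_-^2}\sum_i\omega_{2i}^2\ \le\ \frac{2W}{(1-\epsilon)^2(1-\Delta)^2}.$$

For a standard normal $Z$ and any random variable $\psi\in[0,1]$, the Neyman–Pearson argument gives $E(\psi Z)\le\mathcal I(E\psi)$. By uniform integrability and (20),
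$$2\beta'(\nu)\le\sqrt{\mathcal V}\,\mathcal I(\beta(\nu))+o(\sqrt l).$$
Letting $\epsilon\to0$ and $L\to\infty$ proves (12), and with it the theorem. ∎

### C. Proof of Theorem 3

(i) By concavity, the spikes contribute at most $\frac m2\log(1+\operatorname{tr}\Sigma/(mD))=o(l)$ to (3). Hence $D\to1/(e^{2R}-1)$.

Since $\sigma_iw_i=O(1)$ and $k=o(l)$, each of $\sum_i\sigma_i^2w_i^2$, $\sum_i\sigma_iw_i^2$ and $\sum_i\sigma_iw_i$ equals $l+o(l)$. Also $\sum_i(w_i-\bar w)^2=o(l)$, and
$$\sum_i\sigma_i(w_i-\tilde w)^2=l-\frac{l^2}{\operatorname{tr}\Sigma}+o(l)=\rho\,l+o(l).$$
Thus $W=l(1+2D\rho)+o(l)$, which gives (8).

(ii) By symmetry and strict convexity, the first $m$ weights have a common value $t$. The objective in (4), divided by $l-m$, is
$$1+\frac{m\sigma^2}{l-m}\,t^2+\Big(2D\rho+\frac{D^2m}{l}\Big)(1-t)^2.$$
Minimizing over $t$ gives (9). ∎

## References

[1] J. E. Jackson and G. S. Mudholkar, "Control procedures for residuals associated with principal component analysis," *Technometrics*, 1979.

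[2] A. Lakhina, M. Crovella and C. Diot, "Diagnosing network-wide traffic anomalies," *SIGCOMM*, 2004.

[3] Q. Ding and E. D. Kolaczyk, "A compressed PCA subspace method for anomaly detection in high-dimensional data," arXiv:1109.4408.

[4] P. Sao, "Exact limits of random projections for preserving geometry," arXiv:2609.02155.

[5] A. Marchioni, A. Enttsel, M. Mangia, R. Rovatti and G. Setti, "Anomaly detection based on compressed data: an information theoretic characterization," arXiv:2110.02579.

[6] A. Harbuzova, O. Ordentlich and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790.

[7] R. Raz, "Exponential separation of quantum and classical communication complexity," *STOC*, 1999.

[8] D. Gosset and J. Smolin, "A compressed classical description of quantum states," *TQC*, 2019.

[9] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052.

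[10] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, 1988.

[11] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, 1998.

[12] M. S. Rahman and A. B. Wagner, "Optimality of binning for distributed hypothesis testing," arXiv:1101.5984.

[13] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[14] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

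[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[18] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[19] T. L. H. Wee and S. Tatikonda, "Random projections beyond zero overlap," arXiv:2312.01248.

[20] A. Dechant and S. Sasa, "Fluctuation–response inequality out of equilibrium," *Proc. Natl. Acad. Sci.*, 2020.

[21] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[23] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.
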